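\documentclass[reprint,amsmath,amssymb,aps,onecolumn]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{^{\rm T}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cC}{{\cal C}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cT}{{\cal T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\off}{\operatorname{off}}

\begin{document}

\title{Minimal Investment Risk under Budget, Concentration and Short-Selling Constraints\\ for Independent Symmetric Returns with L\'evy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean-variance model with budget and investment concentration constraints is analyzed rigorously for independent, identically distributed symmetric returns whose tail is regularly varying with exponent in $(0,2)$. The ratio of scenarios to assets tends to $\alpha>1$, and short selling may be banned for any fraction of the $N$ assets. For every concentration $\tau=o(N/\log N)$, the minimal investment risk of this nonconvex problem is asymptotic to the value of its convex relaxation plus a term linear in $\tau$. The coefficient is explicit, and it counts each banned asset as half an asset. When short selling is unrestricted, we also evaluate the convex part and find a condensation transition that Gaussian returns do not have. For fixed $\tau$ above an explicit threshold $\tau^*$, the limiting risk is constant and the optimal portfolio places the whole excess $\tau-\tau^*$ on a single asset.
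\end{abstract}

\maketitle

\section{Introduction}

The mean-variance model of Markowitz \cite{Markowitz} becomes a disordered system when risk is estimated from a number $p$ of scenarios comparable to the number $N$ of assets. Shinzato \cite{Shinzato} asked how its minimal investment risk responds to several simultaneous constraints. He fixed the budget $\sum_iw_i=N$ and the investment concentration $\sum_iw_i^2=N\tau$. For Gaussian returns and $p/N=\alpha>1$, his replica analysis gives the minimal risk per asset
\begin{equation}\label{gauss}
\tfrac12\bigl(\sqrt{\alpha\tau}-\sqrt{\tau-1}\bigr)^2 .
\end{equation}
Tada et al.\ \cite{Tada} reexamined the problem with random matrices. Kondor et al.\ \cite{Kondor} treated a ban on short selling by replicas, and Vilucchio et al.\ \cite{Vilucchio} proved replica formulas for a class of nonconvex problems under a stability condition. These works concern data of finite variance.

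More realistic markets and linear inequality constraints are both proposed as future work in Ref.~\cite{Shinzato}. We take up the two together, for the infinite-variance returns of Mandelbrot \cite{Mandelbrot} and Fama \cite{Fama}. The expected risk is then infinite, but the minimal sample risk remains well defined. Its dependence on $\tau$ is quite unlike Eq.~(\ref{gauss}), because excess concentration can be placed in a rare asset whose returns can be hedged almost completely.

The limiting spectrum of heavy-tailed covariance matrices was found by Belinschi et al.\ \cite{BDG}, following Cizeau and Bouchaud \cite{CB} and Ben Arous and Guionnet \cite{BAG}. Bao et al.\ \cite{BLX} pointed out the role of rare rows of small norm. They bounded the lowest eigenvalue from above and localized its eigenvector on $O(N/\log N)$ coordinates. Han \cite{Han} proved a lower bound that matches up to a power of $\log N$. We use the splitting into large and small entries found in these works, and we prove the sharper spectral estimates that we need along the way. Spectral estimates alone do not settle our problem. A ban on short selling turns it into a nonconvex quadratic program on a cone, and the budget couples the rare assets to all the others.

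Section \ref{model} states the results. Section \ref{cavity} contains the basic estimates and evaluates the convex relaxation without bans. Section \ref{price} determines the price of concentration with bans, and Section \ref{cond} proves condensation. Open questions are collected at the end.

\section{Mean-Variance Model with Heavy-Tailed Returns}\label{model}

The following assumptions hold throughout. The returns $\xi_{i\mu}$ $(i\le N,\ \mu\le p)$ are independent copies of a symmetric variable $\xi$. The function $\PP(\xi^2>u)$ is regularly varying with index $-a$, where $0<a<1$. This covers all non-Gaussian symmetric stable laws. Finally, $p/N\to\alpha\in(1,\infty)$. Put
\[
b(n)=\inf\{u:\PP(\xi^2>u)\le1/n\},\qquad x_{i\mu}=\xi_{i\mu}/\sqrt{b(N)},\qquad X=(x_{i\mu}),\qquad J=XX\T,
\]
\[
\ell=\log N,\qquad t=b(N/\ell)/b(N),\qquad s=t\ell=\ell^{\,1-1/a+o(1)}\to0 .
\]

Short selling is banned on a deterministic set $F$ of assets with $|F|/N\to f\in[0,1]$. With $\cC=\{w:w_i\ge0\text{ for }i\in F\}$ and $e=(1,\dots,1)\T$, the minimal investment risk per asset is
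\[
\ve_N(\tau)=\frac1{2N}\min\{w\T Jw:\ w\in\cC,\ e\cdot w=N,\ |w|^2=N\tau\}.
\]
Let $\bar\ve_N(\tau)$ be the value of the convex relaxation, in which the last constraint is replaced by $|w|^2\le N\tau$.

Let $Y$ be the positive stable variable with $\E e^{-\theta Y}=e^{-\theta^a}$. Its negative moments are $\E Y^{-r}=\Gamma(1+r/a)/\Gamma(1+r)$. For $0<h\le1$ define $\kappa,\rho,K_h>0$ by
\begin{equation}\label{const}
\E\frac{\kappa Y}{1+\kappa Y}=\frac h\alpha,\qquad(\kappa\rho)^a=\frac{h\,\Gamma(1-a)}{\Gamma(1+a)},\qquad K_h=a(1-a)^{1/a-1}\rho .
\end{equation}

\begin{theorem}[Price of concentration]\label{T1}
Let $h=1-f/2$. For every sequence $1\le\tau_N=o(N/\log N)$,
\[
\frac{\ve_N(\tau_N)}{\bar\ve_N(\tau_N)+\frac12K_h\,s\,\tau_N}\longrightarrow1\quad\text{in probability.}
\]
\end{theorem}

Thus the relaxation is asymptotically exact precisely when $s\tau_N\to0$, whichever assets are banned. To evaluate it without bans, let $(\kappa_\eta,\rho_\eta)$, for $\eta>0$, be the unique positive solution of
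\begin{equation}\label{fix}
\rho_\eta^a=\alpha\Gamma(1-a)\,\E(1+\kappa_\eta Y)^{-a},\qquad\kappa_\eta^a=h\Gamma(1-a)\,\E(\eta+\rho_\eta Y)^{-a}.
\end{equation}
Put $\rho_0=\rho$ and $m(\eta)=\E(\eta+\rho_\eta Y)^{-1}$.

\begin{theorem}[Risk curve]\label{T2}
Let $F=\emptyset$, so that $h=1$, and put
\begin{equation}\label{curve}
\ve(\tau)=\frac12\sup_{\eta\ge0}\Bigl\{\frac1{m(\eta)}-\eta\tau\Bigr\},\qquad
\tau^*=\frac{\Gamma(1+2/a)}{2\Gamma(1+1/a)^2}-\frac1a+\frac1{\alpha V},\qquad V=\E\frac{\kappa Y}{(1+\kappa Y)^2}.
\end{equation}
If $\liminf\tau_N>1$, then $\bar\ve_N(\tau_N)-\ve(\tau_N)\to0$ in probability. The function $\ve$ decreases strictly on $(1,\tau^*]$ and equals $\rho/(2\Gamma(1+1/a))$ on $[\tau^*,\infty)$.
\end{theorem}

Write $m_N(\eta)=e\T(J+\eta)^{-1}e/N$ and $w^\eta=(J+\eta)^{-1}e/m_N(\eta)$. The portfolio $w^0$ is optimal under the budget constraint alone. Let $e_i$ denote the coordinate vectors.

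\begin{theorem}[Condensation]\label{T3}
Let $F=\emptyset$ and fix $\tau>1$. Let $w^*$ attain $\ve_N(\tau)$, and let $\eta$ attain the supremum in Eq.~(\ref{curve}), with $\eta=0$ for $\tau\ge\tau^*$. For a random asset $j$ and a random sign,
\[
\frac1N\Bigl|w^*-w^\eta\pm\sqrt{N(\tau-\tau^*)_+}\;e_j\Bigr|^2\to0\quad\text{and}\quad\frac1N\max_i(w_i^\eta)^2\to0
\]
in probability. In particular, $\max_i(w_i^*)^2/N\to(\tau-\tau^*)_+$.
\end{theorem}

For Gaussian returns, Eq.~(\ref{gauss}) increases strictly beyond $\tau=\alpha/(\alpha-1)$, and rotation invariance gives $\max_i(w_i^*)^2/N\to0$ for every $\tau$. For Cauchy returns at $\alpha=2$, the formulas give $\tau^*\approx4.20$ and $\ve(\tau^*)\approx1.33$. A complete ban raises the coefficient from $K_1\approx1.33$ to $K_{1/2}\approx2.19$.

\section{Cavity Analysis}\label{cavity}

We write w.h.p.\ for ``with probability tending to one.'' For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$. The matrix $1_B$ is a coordinate projection, $v_B=1_Bv$, and $\off_A(x)=\sum_{\mu\ne\mu'}A_{\mu\mu'}x_\mu x_{\mu'}$. The eigenvalues of $J$ are $\lambda_1\le\lambda_2\le\cdots$.

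For one entry $x$ and fixed $u>0$, regular variation \cite{BGT} gives $N\PP(x^2>u)\to u^{-a}$ and $(N/\ell)\PP(x^2>ut)\to u^{-a}$. We also use Potter's bounds, and Karamata's relation $\E[x^2;x^2\le u]\sim\frac a{1-a}u\PP(x^2>u)$ for $ub(N)\to\infty$.

Fix $T>1$. An entry is \emph{large} if $x^2>Tt$, \emph{medium} if $t/T<x^2\le Tt$, and \emph{small} otherwise. Put $\hat x=x^21\{x\text{ is medium}\}$. W.h.p.\ every row and column has at most $C_T\ell$ entries that are not small. Write $X=L+Z$, where $L$ holds the large entries. Given $L$, the entries of $Z$ are independent and symmetric, with variance at most $\omega/p$, where
\[
\omega=p\,\E[x^2\mid x^2\le Tt]\sim\frac{\alpha a}{1-a}T^{1-a}s .
\]

\subsection{Two probabilistic estimates}

\begin{lemma}\label{row}
Let $x$ be a row or column of $X$, and let $\cT=\{\max_\mu x_\mu^2\le N^{1/8}\}$. Let $\cE=\{\sum q_\mu\hat x_\mu\le u\}$, where $q_\mu,u\ge0$ are deterministic. For a deterministic vector $y$ and symmetric matrix $A$,
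\[
\PP(\cT^c\mid\cE)\le CN^{-a/16},\quad\E[(y\cdot x)^21_\cT\mid\cE]\le CN^{-7/8}|y|^2,\quad\E[\off_A(x)^21_\cT\mid\cE]\le CN^{-3/4}\|A\|^2 .
\]
Suppose that at least $cN$ of the real numbers $q'_\mu$ exceed a fixed $c>0$. Given $\cE$, the sum $\sum q'_\mu x_\mu^2$ then lies in any given interval of length $4N^{-1/40}$ with probability at most $N^{-a/100}$, for large $N$.
\end{lemma}

\begin{proof}
Setting some $\hat x_\mu$ to zero preserves $\cE$, and $\PP(\hat x_\mu=0)\to1$. Hence, for any $\psi\ge0$ depending on at most two entries,
\begin{equation}\label{dom}
\E[\psi\mid\cE]\le2\E\psi .
\end{equation}
Given $\cE$, the signs remain independent and uniform. The three bounds now follow from $\PP(x^2>N^{1/8})\le N^{-1-a/16}$ and $\E[x^2;x^2\le N^{1/8}]\le CN^{-7/8}$.

By Eq.~(\ref{dom}), more than $\sqrt N$ entries are medium with conditional probability $O(\ell/\sqrt N)$. Condition on the medium entries, so that the others are independent. Put $r=2N^{-1/40}$. If $q'_\mu>c$, an interval of length $2r$ misses either the values of $q'_\mu x_\mu^2$ on $\{x_\mu^2\le r\}$ or those on $\{x_\mu^2>(1+2/c)r\}$. Each event has probability at least $N^{-1+a/40-o(1)}$.

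The Kolmogorov--Rogozin inequality \cite{Rogozin} bounds the concentration function of an independent sum by $C(\sum_\mu(1-{\cal Q}_\mu))^{-1/2}$, where the ${\cal Q}_\mu$ are those of the summands at the same length. This gives $N^{-a/80+o(1)}$.
\end{proof}

\begin{lemma}\label{rank}
Let $\Xi$ have at most $p$ rows and columns, with i.i.d.\ symmetric entries bounded by $1$ and of variance at most $\nu=C_0\ell/N$. A deterministic set of entries may be replaced by zero. Let $U,W$ be deterministic, with norm at most $1$ and rank at most $n$, where $\sqrt N\le n\le p$. Then, in expectation and w.h.p.,
\[
\|U\Xi W\|\le C(C_0,\alpha)\sqrt{\ell/\log(2+N/n)} .
\]
\end{lemma}

\begin{proof}
We bound the moment of order $2k$, where $k=\lfloor\log n\rfloor$. By Jensen's inequality we may restore the zeroed entries. We may also replace each entry by the sum of a Poisson$(1)$ number of independent copies, since the conditional mean of this sum given the first copy is a fixed positive multiple of that copy. The odd cumulants now vanish and the even ones lie in $[0,\nu]$.

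Put $A=U\T U$ and $A'=WW\T$. Expand $\E\Tr(A\Xi A'\Xi\T)^k$ in cumulants, over partitions $\pi$ of the $2k$ factors $\Xi$ into even blocks. For each $\pi$, the sums over row and column indices factorize. The row sum is described by a graph whose vertices are the blocks and whose edges are the factors $A$, as in Ref.~\cite{MS}.

All degrees in this graph are even, so each component has an Euler circuit. Enforce equal indices at repeated visits to a vertex by $1\{i=i'\}=\E\sigma_i\sigma_{i'}$, with fresh uniform signs each time. The component becomes $\E\Tr(D_1AD_2A\cdots)$ with diagonal sign matrices $D_j$, which is at most $n$ in modulus. The same holds for $A'$. With $c(\pi)$ the total number of components of the two graphs,
\[
\E\|U\Xi W\|^{2k}\le\sum_\pi\nu^{|\pi|}n^{c(\pi)}=\E\Tr(HH\T)^k\le n\,\E\|H\|^{2k}.
\]
Here $H$ is $n\times n$, $H_{ij}$ is a sum of $n_{ij}$ uniform signs, and the $n_{ij}$ are independent Poisson$(\nu)$ variables.

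Seginer's theorem \cite{Seginer} states that for i.i.d.\ centered entries and $2k\le2\log n$, the $L^{2k}$ norm of $\|H\|$ is at most an absolute constant times that of the largest row or column length. A squared row length is at most $(\max n_{ij})\sum_jn_{ij}$. A Poisson$(\lambda)$ variable has $L^{2k}$ norm at most $2k/\log(1+2k/\lambda)$, and a maximum over $n^2$ variables costs a bounded factor. The two factors therefore have $L^{2k}$ norms $O(1)$ and $O(\ell/\log(2+N/n))$. The Cauchy--Schwarz and Markov inequalities finish the proof.
\end{proof}

Apply this to $Z/\sqrt{Tt}$ given $L$. We obtain $\|Z\|\le C_T\sqrt s$ w.h.p., and $\|UZW\|=o(\sqrt s)$ for bounded $U,W$ of rank $o(N)$ that are conditionally independent of $Z$.

\subsection{Self-consistent equations}

Let $S$ be a set of assets, independent of $X$, with $|S|/N\to h$ in probability. The matrices $X_S$ and $L_S$ consist of the rows in $S$. Let $P_S$ project $\mathbb R^p$ onto $\ker L_S$, and let $\Pi_S$ be the spectral projection of $L_SL_S\T$ on $[0,\sqrt s]$. We drop $S$ from the notation when it contains all assets. The convergence of the spectrum in the next lemma is known \cite{BDG}.

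\begin{lemma}\label{cav}
Equation (\ref{fix}) has a unique positive solution, which tends to $(\kappa,\rho)$ as $\eta\to0$. The spectral distribution of $X_SX_S\T$ converges in probability to a law $\varrho$ with $\int(\lambda+\eta)^{-1}d\varrho=m(\eta)$, and $\Pi_S$ has rank $o(N)$. The empirical law of the diagonal of $P_S$ converges in probability to the law of $(1+\kappa Y)^{-1}$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. Put $G=(X_SX_S\T+\eta)^{-1}$ and $Q=\eta(X_S\T X_S+\eta)^{-1}$. Deleting a row or column changes each by a bounded matrix of rank one, so it changes their diagonals by $O(1)$ in $\ell^1$. By the Efron--Stein inequality, the empirical laws of both diagonals converge along subsequences to deterministic limits.

Schur's formula gives $1/G_{ii}=\eta+x\T Q'x$ and $1/Q_{\mu\mu}=1+y\T G'y$. Here $x$ is row $i$, $y$ is column $\mu$, and a prime means that it has been deleted. The off-diagonal terms vanish in the limit by Lemma \ref{row}. Moreover $N\E(1-e^{-\theta x_\mu^2})\to\Gamma(1-a)\theta^a$ locally uniformly. The limits are therefore the laws of $(\eta+\rho_\eta Y)^{-1}$ and $(1+\kappa_\eta Y)^{-1}$, for a positive solution of Eq.~(\ref{fix}). Each of the two maps in that equation has logarithmic derivative in $(-1,0)$, so the solution is unique.

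Hence $\Tr G/|S|\to m(\eta)$. Since $\rho_\eta$ is bounded, $\eta m(\eta)\to1$ as $\eta\to\infty$, and $\varrho$ is a probability law. The identity $\Tr(I-Q)=\Tr(I-\eta G)$ gives
\begin{equation}\label{trace}
\alpha\,\E\frac{\kappa_\eta Y}{1+\kappa_\eta Y}=h\,(1-\eta m(\eta)).
\end{equation}
Thus $\kappa_\eta\le\kappa$, so $\rho_\eta$ is bounded below and $m$ is bounded. Letting $\eta\to0$ in Eqs.~(\ref{trace}) and (\ref{fix}) yields Eq.~(\ref{const}), together with
\begin{equation}\label{rho}
\rho^a=\alpha\Gamma(1-a)\,\E(1+\kappa Y)^{-a}.
\end{equation}

Because $\|Z\|\to0$, all these limits also hold for $L_S$. As $\varrho$ has no atom at zero, $\Pi_S$ has rank $o(N)$. Finally, $Q_S(\eta)=\eta(L_S\T L_S+\eta)^{-1}$ satisfies
\begin{equation}\label{QP}
0\preceq Q_S(\eta)-P_S\preceq I,\qquad\Tr(Q_S(\eta)-P_S)\le N(\eta m(\eta)+o(1)).
\end{equation}
Letting $\eta\to0$ proves the last claim.
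\end{proof}

\subsection{Hedged risk of one asset}

\begin{lemma}\label{LD}
Let the empirical law of deterministic weights $q_\mu^\pm\in[0,1]$ converge to that of a variable $q$. For a row $x$ and $u>0$,
\[
\PP\Bigl(\sum_\mu q_\mu^{{\rm sgn}\,x_\mu}\hat x_\mu\le us\Bigr)=N^{-I_T(u)+o(1)},
\]
and the same holds given that $x$ has no large entry. As $T\to\infty$,
\[
I_T(u)\uparrow(K[q]/u)^{a/(1-a)},\qquad K[q]=a(1-a)^{1/a-1}\bigl(\alpha\Gamma(1-a)\E q^a\bigr)^{1/a}.
\]
\end{lemma}

\begin{proof}
Call the sum $d$. In both cases, for every real $\theta$,
\[
-\ell^{-1}\log\E e^{-\theta d/t}\to\Lambda_T(\theta)=\alpha\,\E\int_{1/T}^T(1-e^{-\theta qv})\,av^{-a-1}dv .
\]
This function is smooth, so the G\"artner--Ellis theorem applies at speed $\ell$. It gives $I_T(u)=\sup_{\theta\ge0}(\Lambda_T(\theta)-\theta u)$, which is continuous for $u>0$. For $\theta\ge0$ we have $\Lambda_T(\theta)\uparrow\alpha\Gamma(1-a)\theta^a\E q^a$. Maximizing over $\theta$ gives the limit.
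\end{proof}

Define $d_i^S=\sum_\mu(P_S)_{\mu\mu}\hat x_{i\mu}$. For $q=(1+\kappa Y)^{-1}$, Eq.~(\ref{rho}) gives $K[q]=K_h$. The $O(\ell)$ positions of large entries in a row do not affect the limiting law of the weights. Hence, uniformly in $i$,
\begin{equation}\label{tail}
\PP(d_i^S\le us\mid L,S)=N^{-I_T(u)+o(1)},\qquad I_T(u)\uparrow(K_h/u)^{a/(1-a)} .
\end{equation}
In particular, for $\gamma>0$ and large $T$, w.h.p.\ $\min_id_i^S\ge(K_h-\gamma)s$.

\begin{lemma}\label{diag}
Fix $T$ and $M$. Uniformly over unit vectors $v$ supported on $S$ with $|X\T v|^2\le Ms$,
\[
|v-\Pi_Sv|=o(1),\qquad|P_SX\T v|^2\ge\sum_iv_i^2d_i^S-o(s).
\]
Consequently $\lambda_1\ge(K_1-o(1))s$.
\end{lemma}

\begin{proof}
Condition on $L$ and $S$, and omit the subscript $S$. Since $|L\T v|\le\sqrt{Ms}+\|Z\|$, we have $|v-\Pi v|^2=O(\sqrt s)$. Also $PX\T v=PZ\T v$. Write $ZPZ\T$ as its diagonal plus a matrix $H$, so that $\|H\|\le\|Z\|^2=O(s)$.

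For a uniform subset $B$ of rows, $H=4\E_B[1_BZPZ\T1_{B^c}]$. Condition on $B$ and on the rows outside it. Apply Lemma \ref{rank} with $U=\Pi1_B$ and with $W$ proportional to $PZ\T1_{B^c}\Pi$. This gives $\|\Pi H\Pi\|=o(s)$, and so $v\T Hv=o(s)$.

It remains to show that $\max_i|\off_P(z_i)|=o(s)$ for the rows $z_i$ of $Z$. By the fourth-moment inequality for quadratic forms in uniform signs,
\[
\E\off_P(z)^4\le C\,\E\Bigl(\sum_{\mu\ne\mu'}P_{\mu\mu'}^2z_\mu^2z_{\mu'}^2\Bigr)^2\le C_T\Bigl(\frac{s^4}{N^2}+\frac{ts^3}{N^2}+\frac{t^2s^2}N\Bigr)=o(s^4/N).
\]
The three terms come from index pairs sharing no, one and two indices. We used $\E z_\mu^2\le C_Ts/N$, $\E z_\mu^4\le C_Tts/N$ and $\sum_{\mu'}P_{\mu\mu'}^2\le1$. A union bound completes the proof.
\end{proof}

\subsection{Risk curve without bans}

\begin{lemma}\label{inv}
$\Tr J^{-5/2}=O(N)$.
\end{lemma}

\begin{proof}
Let $s^2\le u\le1$, $r=u^{1/10}$ and $N'=\lfloor(p-N)/4\rfloor$. Append $2N'$ independent rows to $X$. Let $X_n$ consist of the first $n$ rows, and put $G_n=(X_nX_n\T+u)^{-1}$ and $M_k(n)=\E\Tr G_n^k$.

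We have $1/(G_n)_{nn}\ge x\T P'x$, where $x$ is row $n$ and $P'$ projects onto $\ker X_{n-1}$. Since $\Tr P'\ge2N'$, at least $cN$ diagonal entries of $P'$ exceed $c$. Lemma \ref{row} and Potter's bounds give
\[
\PP((G_n)_{nn}>1/r)\le\PP(x_1^2\le2r/c)^{cN}+CN^{-a/16}\le Cu^3 .
\]
Hence $M_1(n)\le CN/r$.

Next, $G_n=(G_{n-1}\oplus0)+gg\T$ with $g=G_ne_n/\sqrt{(G_n)_{nn}}$. So each $M_k$ increases with $n$. For $k=1,2$, exchangeability and $\|G_n\|\le1/u$ give
\[
M_k(n)-M_k(n-1)\ge\E\,g\T G_n^{k-1}g=\E\frac{(G_n^{k+1})_{nn}}{(G_n)_{nn}}\ge r\Bigl(\frac{M_{k+1}(n)}n-C\Bigr).
\]
Summing over $N'$ consecutive values gives $M_{k+1}(n)\le C(N+M_k(n+N')/r)$. Therefore $M_3(N)\le CN/r^3$, and $J$ has on average at most $CNu^{2.7}$ eigenvalues in $[0,u]$. Sum over dyadic $u$, and use that $\lambda_1\ge s^2$ w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Changing the signs of rows preserves the law of $X$. So, jointly with the spectrum, $e\T\psi(J)e$ has the law of $\sigma\T\psi(J)\sigma$ for independent uniform signs $\sigma$. Given the spectrum,
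\begin{equation}\label{iso}
e\T\psi(J)e\ \text{ has mean }\Tr\psi(J)\text{ and variance at most }2\Tr\psi(J)^2 .
\end{equation}
Here $\psi$ may depend on the spectrum. Lemmas \ref{cav}, \ref{diag} and \ref{inv} now show, for every $\eta\ge0$, that
\[
m_N(\eta)\to m(\eta),\qquad|w^\eta|^2/N\to\tau(\eta):=-m'(\eta)/m(\eta)^2 .
\]
Every $w$ with $e\cdot w=N$ satisfies
\begin{equation}\label{square}
w\T(J+\eta)w=N/m_N(\eta)+(w-w^\eta)\T(J+\eta)(w-w^\eta).
\end{equation}
Thus $1/m_N$, and hence $1/m$, is concave. Its derivative $\tau(\eta)$ decreases continuously from $\tau(0)$ to $1$.

We may assume $\tau_N\to\tau\in(1,\infty]$. Equation (\ref{square}) gives $2\bar\ve_N(\tau_N)\ge1/m_N(\eta)-\eta\tau_N$, which is the lower bound. If $\tau(\eta)<\tau$, then $w^\eta$ is feasible for the relaxation w.h.p., and its risk per asset tends to $\ve(\tau(\eta))$. Letting $\tau(\eta)$ approach $\min(\tau,\tau(0))$ gives the upper bound. The supremum in Eq.~(\ref{curve}) is attained at $\eta=0$ exactly when $\tau\ge\tau(0)$, and $m(0)=\Gamma(1+1/a)/\rho$. This gives the stated shape of $\ve$, with $\tau(0)$ in place of $\tau^*$.

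It remains to compute $\tau(0)$. Expand Eq.~(\ref{trace}), the second equation of (\ref{fix}) and the definition of $m$ at $\eta=0$. Using $a\E Y^{-a-1}=\E Y^{-a}\,\E Y^{-1}$, we find up to $o(\eta)$
\[
\log\frac{\kappa_\eta}\kappa=-\frac{\eta m(0)}{\alpha V},\qquad\log\frac{\kappa_\eta\rho_\eta}{\kappa\rho}=-\frac{\eta m(0)}a,\qquad m(\eta)=\frac{\E Y^{-1}}{\rho_\eta}-\frac{\eta\,\E Y^{-2}}{\rho^2}.
\]
Therefore $\tau(0)=\E Y^{-2}/(\E Y^{-1})^2-1/a+1/(\alpha V)=\tau^*$.
\end{proof}

\section{Price of Investment Concentration}\label{price}

In this section $S$ consists of all assets outside $F$ together with an independent uniform subset of $F$. Thus $|S|/N\to h=1-f/2$.

\subsection{A ban as a random deletion}

The next lemma counts sign patterns in the manner of Wendel \cite{Wendel}. The bijection in part (b) is familiar from linear complementarity theory.

\begin{lemma}\label{sign}
Let $A$ be a real symmetric $N\times N$ matrix. Let $\sigma$ be uniform on $\{\pm1\}^F$, and put $\cC_\sigma=\{v:\sigma_iv_i\ge0\text{ for }i\in F\}$.

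(a) $\PP(v\T Av<0\text{ for some }v\in\cC_\sigma)\le2\,\PP(A_{SS}\not\succeq0)$.

(b) If $A\succ0$, the minima of $v\T Av+2y\cdot v$ over $\cC_\sigma$ and over vectors supported on $S$ have the same law.
\end{lemma}

\begin{proof}
(a) For almost every $A$, each $A_{SS}$ has a simple lowest eigenvalue. Its unit eigenvector $v^S$ is nonzero at every index of $S$, and $Av^S$ is nonzero at every other index.

Let $v$ minimize $v\T Av$ over unit vectors of $\cC_\sigma$, and let $S=F^c\cup\operatorname{supp}v$. Then $v$ is a local minimizer of the Rayleigh quotient of $A_{SS}$, so $v=\pm v^S$. Optimality gives $\sigma_i(Av)_i\ge0$ outside $S$. Hence $S$ and the sign $\pm$ determine $\sigma$, and counting proves the claim. For general $A$, approximate by generic matrices $A'\succeq A$.

(b) For generic $(A,y)$, the minimizer $v$ among vectors supported on $S$ is nonzero on $S$, and $Av+y$ is nonzero outside $S$. It satisfies the optimality conditions on $\cC_\sigma$ for exactly one $\sigma$. Each $\sigma$ has a unique minimizer, so this is a bijection that preserves the value. Continuity gives the general case.
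\end{proof}

The lemma does not apply to the portfolio problem itself, since the budget is not invariant under sign changes. We therefore separate the budget from the concentration, using the fact that hedging is local.

For a large integer $R$, form $L^\circ$ by keeping only the entries with $x^2>1/R$. Then set to zero every row that has an entry with $x^2>R$, or more than $R$ kept entries, or a kept entry in a column with more than $R$ kept entries. The bipartite graph of $L^\circ$ has degrees at most $R$, and $\|L^\circ\|^2\le R^3$. Distances below refer to this graph.

The numbers of kept entries in a row and in a column are asymptotically Poisson, with means $\alpha R^a$ and $R^a$. Hence the fraction of zeroed rows vanishes as $R\to\infty$. The entries with $x^2\le1/R$ have expected sum of squares at most $CR^{a-1}N$. Let $Q_S^\circ(\eta)$ be $Q_S(\eta)$ with $L^\circ$ in place of $L$. The rank inequality, the resolvent identity and Eq.~(\ref{QP}) give
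\begin{equation}\label{local}
\lim_{\eta\to0}\limsup_{R\to\infty}\limsup_{N\to\infty}N^{-1}\E\|P_S-Q_S^\circ(\eta)\|_{\rm F}^2=0 .
\end{equation}

\subsection{Upper bound}

Fix $u>K'>K_h$ and a small $\gamma>0$. For each scenario $\mu$ and each sign, consider
\[
\min_{\zeta\in\cC}\ |{\pm e_\mu}+(L^\circ)\T\zeta|^2+\eta|\zeta|^2 .
\]
Randomize the signs of the rows in $F$, which preserves the law of $X$. By Lemma \ref{sign}(b), this minimum has the conditional law of $Q_S^\circ(\eta)_{\mu\mu}$.

Let $\zeta_\mu^\pm\in\cC$ be the result of $D$ steps of projected gradient descent from zero, and let $q_\mu^\pm\le1$ be its cost. The descent converges geometrically, at a rate depending only on $\eta$ and $R$. The vector $\zeta_\mu^\pm$ is supported within distance $2D$ of $\mu$ and depends only on that neighborhood. So the average of $(q_\mu^\pm)^a$ has conditional variance $O(1/N)$.

Choose $\eta$ small, then $R$ large, then $D$ large. By Eq.~(\ref{local}) and Lemma \ref{cav}, the empirical law of the $q_\mu^\pm$ satisfies $K[q]\le K'$ with probability at least $1-\gamma$.

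Call asset $i$ \emph{quiet} if it has no large entry, its medium entries lie in columns at mutual distance greater than $4D$, and
\[
\sum_\mu q_\mu^{{\rm sgn}\,x_{i\mu}}\hat x_{i\mu}\le us .
\]
For large $T$, w.h.p.\ at least $N^{1-2\alpha T^{-a}}$ rows have no large entry. Given $L$, they are independent, and each fails the distance condition with probability $O(\ell^2/N)$. By Lemma \ref{LD}, applied along subsequences, each satisfies the inequality with probability at least $N^{-c_1-o(1)}$, where $c_1=(K'/u)^{a/(1-a)}<1$. For large $T$ there are therefore at least $N^c$ quiet assets, for some $c>0$.

For a quiet asset $i$, sum over its medium entries, with $\pm$ the sign of $x_{i\mu}$, to define
\[
v^i=e_i+\sum_\mu|x_{i\mu}|\zeta_\mu^\pm\in\cC,\qquad y^i=\sum_\mu|x_{i\mu}|\bigl(\pm e_\mu+(L^\circ)\T\zeta_\mu^\pm\bigr).
\]
The summands have disjoint supports, so $|y^i|^2+\eta|v^i-e_i|^2\le us$. Each $v^i$ has $O(\ell)$ nonzero coordinates, and the support of each $y^i$ meets $O(\ell^2)$ others. Select by a fixed rule $N^{c/2}$ quiet assets whose $y^i$ have disjoint supports.

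The difference $X\T v^i-y^i$ comes from the small entries of row $i$ and from the entries with $x^2\le1/R$ in the hedging rows. Condition on all entries with $x^2>1/R$, on the set of rows without large entries, and on their medium entries. This determines the selection and leaves the entries in question independent and symmetric. Hence
\[
\E|X\T v^i-y^i|^2\le C(T^{a-1}+R^{a-1}/\eta)s\le\gamma^3s
\]
if $R$ and $T$ were chosen large enough. With probability at least $1-2\gamma$, half of the selected assets thus have $|X\T v^i-y^i|\le\gamma\sqrt s$.

Let $\bar w$ attain $\bar\ve_N(\tau_N)$. By Bessel's inequality, one of these assets has $\bar w_i=o(|\bar w|)$ and $y^i\cdot X\T\bar w=o(\sqrt s\,|X\T\bar w|)$. Put
\[
w=(1-\theta\,e\cdot v^i/N)\,\bar w+\theta v^i,\qquad0\le\theta\le(1+\gamma)\sqrt{N\tau_N}.
\]
Since $e\cdot v^i=O(\sqrt\ell)$ and $\tau_N=o(N/\ell)$, the first coefficient tends to $1$. So $w\in\cC$ and $e\cdot w=N$. We have $|w|^2\le N\tau_N$ at $\theta=0$, and $w_i^2>N\tau_N$ at the other endpoint. Some $\theta$ therefore gives a feasible portfolio, and
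\[
|X\T w|^2\le(1+C\gamma+o(1))\bigl(2N\bar\ve_N(\tau_N)+usN\tau_N\bigr).
\]
Letting $\gamma\to0$ and $u\downarrow K_h$ proves the upper bound in Theorem \ref{T1}.

\subsection{Lower bound}

We first show that concentration must be paid for on a sparse set of scenarios.

\begin{lemma}\label{sparse}
Let $0<\gamma<K_h$. For every sufficiently large $T$ there is a random set $\Omega$ of scenarios with $\max_\mu\PP(\mu\in\Omega\mid L)=o(1)$ such that, w.h.p.,
\[
|1_\Omega X\T v|^2+\gamma|X\T v|^2\ge(K_h-\gamma)s|v|^2\qquad\text{for all }v\in\cC .
\]
\end{lemma}

\begin{proof}
We use two thresholds $T'\le T$, and primes refer to $T'$. Choose $T'$ so that w.h.p.\ all the $d_i^S$ at that threshold exceed $(K_h-\gamma/2)s$.

Let the parameters in Eq.~(\ref{local}) vary slowly with $N$, and approximate $\eta/(\lambda+\eta)$ on $[0,R^3]$ by a polynomial. We obtain $R,D$ with $R^{2D}\le\ell$, and a polynomial $\tilde P_S$ of degree at most $D$ in $(L_S^\circ)\T L_S^\circ$, such that $\|\tilde P_S\|\le2$ and $\|P'_S-\tilde P_S\|_{\rm F}^2=o(N)$. Thus $P'_S-\tilde P_S$ is a bounded matrix of rank $o(N)$ plus a matrix of norm $o(1)$. Both are determined by $L'$ and $S$.

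Put $M=K_h/\gamma$ and choose $M_1$ large. Then take any $T$ so large that $I_T(M_1)>0$ in Eq.~(\ref{tail}) for the full set of assets, and so large that $T^{a-1}\le1/M_1$. Let $B=\{i:d_i\le M_1s\}$. Let $\Omega$ contain the columns within distance $2D$ of a column in which some row of $B$ has a medium entry. Equation (\ref{dom}) also holds given $L$, so
\[
\PP(\mu\in\Omega\mid L)\le C_T\ell^2N^{-I_T(M_1)+o(1)}=o(1).
\]

We first prove the inequality for unit vectors $v$ supported on $S$. It is trivial unless $|X\T v|^2\le Ms$. In that case Lemma \ref{diag} gives $|v_{B^c}|^2\le M/M_1+o(1)$. It also shows that $y=P'_SX\T v=P'_S(Z')\T v$ satisfies $|y|^2\ge(K_h-\gamma/2-o(1))s$. Since $v=\Pi'_Sv+o(1)$, Lemma \ref{rank} gives
\[
y=\tilde P_S(Z')\T v+o(\sqrt s).
\]

The medium entries in rows of $B$ contribute to the first term a vector supported on $\Omega$. The matrix of small entries has norm at most $C\sqrt{T^{a-1}s}$ with $C$ independent of $T$, by Lemma \ref{rank} after division by $\sqrt{T^{a-1}t}$. The rows outside $B$ contribute at most $2\|Z'\||v_{B^c}|$. Hence $|1_{\Omega^c}y|\le\delta\sqrt s$, where $\delta\to0$ as $M_1\to\infty$. Now
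\[
|y|^2=y\cdot X\T v\le|y|\,|1_\Omega X\T v|+\delta\sqrt M\,s ,
\]
which gives $|1_\Omega X\T v|^2\ge(K_h-\gamma)s$ when $M_1$ is large.

So $A=X(1_\Omega+\gamma)X\T-(K_h-\gamma)s$ satisfies $A_{SS}\succeq0$ w.h.p. The set $\Omega$ depends neither on $S$ nor on the signs of the rows. Changing those signs therefore conjugates $A$ by a diagonal sign matrix and preserves its law. Lemma \ref{sign}(a) completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{T1}]
For $A=X$ or $A=L$, put
\[
\phi_A(\eta)=N^{-1}\min\{|A\T w|^2+\eta|w|^2:\ w\in\cC,\ e\cdot w=N\}.
\]
A fraction $\exp(-\alpha)+o(1)$ of the rows have all their entries in $[-1,1]$. Equal weights on these rows have bounded concentration and, averaging over signs, risk $O(N)$. So $\phi_A(1)=O(1)$, and $\bar\ve_N(\tau_N)=O(1)$ if $\tau_N\to\infty$. Also $2\bar\ve_N\ge1/m_N(0)\to1/m(0)>0$.

Pass to a subsequence on which $s\tau_N$ has a limit in $[0,\infty]$. If the limit is $0$, use $\ve_N\ge\bar\ve_N$. If it is $\infty$, use Lemma \ref{sparse}. Suppose now that it is positive and finite, and let $w^*$ be optimal. By the upper bound, we can choose $M$ so that $|X\T w^*|^2\le MN$ and $\phi_X(1)\le M$ outside an event of arbitrarily small probability. We show that the scenarios outside $\Omega$ pay the whole convex risk.

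Fix a large $T$ and take $\eta\in\{2\omega,4\omega\}$. Let $\tilde w$ attain $\phi_L(\eta)$, and put $r=L\T\tilde w$. Both are functions of $L$. For every $w\in\cC$ with $e\cdot w=N$, optimality gives $r\cdot L\T w+\eta\tilde w\cdot w\ge N\phi_L(\eta)$.

Suppose in addition that $|X\T w|^2+s|w|^2=O(N)$. Then $|w-\Pi w|^2=O(N/\sqrt s)$. We also have $|Zr|^2=O(sN)$ and
\[
\E[|\Pi Zr|^2\mid L]\le(\omega/p)|r|^2\Tr\Pi=o(sN).
\]
Hence $r\cdot Z\T w=o(N)$, and
\begin{equation}\label{dual}
r\cdot X\T w+\eta\,\tilde w\cdot w\ge N\phi_L(\eta)-o(N).
\end{equation}

For the minimizer of $\phi_X(\eta)$, the left side is at most $N(\phi_L(\eta)+\phi_X(\eta))/2$. In the other direction, use $\tilde w$ as a trial portfolio for $X$. Given $L$, the variable $|Z\T\tilde w|^2$ has mean at most $\omega|\tilde w|^2$ and variance at most $(3\omega^2/p+Tt\omega)|\tilde w|^4=o(N^2)$. These two observations give
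\[
\phi_X(\eta-\omega)-o(1)\le\phi_L(\eta)\le\phi_X(\eta)+o(1).
\]
From now on take $\eta=4\omega$. Then
\[
2\omega|\tilde w|^2/N\le\phi_L(4\omega)-\phi_L(2\omega)\le\Delta_T+o(1),\qquad\Delta_T:=\phi_X(4\omega)-\phi_X(\omega).
\]

Given $L$, each $d_i$ has mean $(1-1/\alpha+o(1))(1-T^{2a-2})\omega$ and variance $o(s^2)$. So, for large $T$, each asset belongs to $B=\{i:d_i\le(1-1/\alpha)\omega/2\}$ with conditional probability $o(1)$. It follows that $|\tilde w_B|^2=o(N/s)$. Lemma \ref{diag} gives $\omega|w^*_{B^c}|^2\le CMN$. Consequently
\[
\eta\,\tilde w\cdot w^*\le CN\sqrt{M\Delta_T}+o(N),
\]
with $C$ independent of $T$.

The set $\Omega$ of Lemma \ref{sparse} satisfies $|1_\Omega r|^2=o(N)$. Using Eq.~(\ref{dual}) and $|r|^2\le N\phi_L(4\omega)$, we obtain
\[
|1_{\Omega^c}X\T w^*|^2\ge2r\cdot1_{\Omega^c}X\T w^*-|r|^2\ge N\bigl(\phi_X(3\omega)-2C\sqrt{M\Delta_T}-o(1)\bigr).
\]
The minimizer of $\phi_X(3\omega)$ has concentration at most $M/(3\omega)$, which is below $\tau_N$ for large $T$. Hence $\phi_X(3\omega)\ge2\bar\ve_N(\tau_N)$.

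Carry out this argument for $k$ large values of $T$ whose intervals $[\omega,4\omega]$ are disjoint. Since $\phi_X$ is increasing, one of them has $\Delta_T\le M/k$. Adding the inequality of Lemma \ref{sparse} for that $T$ gives
\[
2(1+\gamma)\ve_N(\tau_N)\ge2\bar\ve_N(\tau_N)+(K_h-\gamma)s\tau_N-2CM/\sqrt k-o(1).
\]
Let $k\to\infty$ and $\gamma\to0$.
\end{proof}

\section{Condensation on a Single Asset}\label{cond}

Now let $F=\emptyset$ and $K=K_1$. Lemma \ref{diag}, together with Theorem \ref{T1} at $\tau_N=\sqrt N$, gives $\lambda_1/s\to K$. Let $v$ be a unit eigenvector for $\lambda_1$, and put $\beta=a/1000$. As in work on sparse random graphs \cite{ADK}, we deduce localization from the absence of resonances.

\begin{lemma}\label{gap}
For some $\delta>0$, w.h.p.\ $J$ has at most $N^{2\beta}$ eigenvalues in $[0,(K+\delta)s]$, and $\lambda_2-\lambda_1\ge N^{-1/20}$. Moreover $\max_jv_j^2\to1$ in probability.
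\end{lemma}

\begin{proof}
By Eq.~(\ref{tail}), there is $\delta>0$ with the following property. For every small $\gamma\in(0,\delta)$ and all large $T$, we have $I_T(K+4\delta)>1-\beta$ and $I_T(K-\gamma)>1$. Then w.h.p.\ all $d_i$ exceed $(K-\gamma)s$, and at most $N^{2\beta}$ of them are at most $(K+3\delta)s$.

Put $B=\{i:d_i\le(K+2\delta)s\}$. By Lemma \ref{diag}, a unit vector vanishing on $B$ has Rayleigh quotient above $(K+\delta)s$. This proves the first claim. The same lemma gives
\begin{equation}\label{mass}
|v_{B^c}|^2\le\gamma/(2\delta+\gamma)+o(1).
\end{equation}

Fix an asset $j$, with row $x$. In this proof a prime means that row $j$ is deleted, and $d'_i=\sum_\mu P'_{\mu\mu}\hat x_{i\mu}$. Since $P'-P$ is a projection of rank at most one, $d_i\le d'_i\le d_i+Tt$. Put
\[
\cE_j=\{d'_j\le(K+4\delta)s\},\qquad B'=\{i\ne j:d'_i\le(K+3\delta)s\}.
\]
Call $X'$ \emph{regular} if the following hold, for a suitable deterministic sequence $n_N=o(N)$:
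\begin{itemize}
\item $\PP(\cE_j\mid X')\le N^{-1+\beta}$ and $|B'|\le N^{2\beta}$;
\item $J'$ has at most $N^{2\beta}$ eigenvalues in $[0,(K+\delta)s]$, and at most $n_N$ in $[0,\sqrt s]$.
\end{itemize}
By Lemmas \ref{cav} and \ref{LD} and by interlacing, w.h.p.\ all $N$ minors are regular.

Condition on a regular $X'$ and on $\cE_j$. Put $\eta=N^{-1/20}$, $E_0=\min(\lambda'_1,(K+\delta/2)s)$ and $z=E_0+{\rm i}\eta$. Schur's formula reads
\[
\frac1{(J-z)^{-1}_{jj}}=-z+x\T Qx,\qquad Q=P_0-\sum_k\frac z{\lambda'_k-z}u_ku_k\T .
\]
Here the $u_k$ are the right singular vectors of $X'$, and $P_0$ is the complementary projection, of rank $p-N+1$.

We have $\|Q\|\le1/\eta$. By regularity, the sum has trace norm at most $N^{2\beta}/\eta+Cn_N+CN\sqrt s=o(N)$. So at least $cN$ diagonal entries of $\operatorname{Re}Q$ exceed $c$. Lemma \ref{row} shows that, except with probability $CN^{-a/100}$,
\begin{equation}\label{nonres}
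|(J-z)^{-1}_{jj}|\le\eta^{-1/2}.
\end{equation}

For $0\le E\le E_0-\eta$, put $y_i(E)=(X')\T(J'-E)^{-1}e_i$. Then $|y_i|\le\eta^{-1}$ and $|\partial_Ey_i|\le\eta^{-2}$. Bound $\sup_E|y_i(E)\cdot x|$ by $|y_i(0)\cdot x|+\int|\partial_Ey_i\cdot x|\,dE$. By Lemma \ref{row}, its second moment on $\cT$ is at most $CN^{-7/8}\eta^{-4}$. Hence, except with probability $CN^{-a/100}$,
\begin{equation}\label{tunnel}
\sum_{i\in B'}\sup_E(y_i(E)\cdot x)^2\le N^{-1/4}.
\end{equation}
Since $N\cdot N^{-1+\beta}\cdot N^{-a/100}\to0$, w.h.p.\ Eqs.~(\ref{nonres}) and (\ref{tunnel}) hold for every $j\in B$.

By Eq.~(\ref{mass}), some $j\in B$ has $v_j^2\ge N^{-2\beta}/2$. We have $\lambda_1\le E_0$ w.h.p. If $\lambda_1>E_0-\eta$, then $\operatorname{Im}(J-z)^{-1}_{jj}\ge v_j^2/(2\eta)$, which contradicts Eq.~(\ref{nonres}). Therefore $\lambda_1\le E_0-\eta\le\lambda_2-\eta$.

Finally, the eigenvalue equation gives $v_i=-v_j\,y_i(\lambda_1)\cdot x$ for $i\ne j$. Since $B\setminus\{j\}\subset B'$, Eqs.~(\ref{mass}) and (\ref{tunnel}) give $1-v_j^2\le\gamma/(2\delta)+o(1)$. Let $\gamma\to0$.
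\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Randomizing the row signs and applying Hoeffding's inequality gives $\max_i|w_i^\eta|=O(\sqrt\ell/s)$. This is the second limit.

By Eq.~(\ref{square}) and Theorems \ref{T1} and \ref{T2}, every $\eta'>0$ satisfies
\[
\eta'|w^*-w^{\eta'}|^2/N\le2\ve(\tau)+\eta'\tau-1/m(\eta')+o(1).
\]
For $\tau<\tau^*$, take $\eta'=\eta>0$, and the right side is $o(1)$. For $\tau=\tau^*$, its limit is $o(\eta')$ as $\eta'\to0$. By Eq.~(\ref{iso}) and Lemma \ref{inv}, the limit of $|w^{\eta'}-w^0|^2/N$ also vanishes as $\eta'\to0$. This settles $\tau\le\tau^*$.

Let $\tau>\tau^*$, and let $H$ be the pseudoinverse of $J-\lambda_1$. We estimate $\Tr(H-J^{-1})^2$. By Lemma \ref{gap}, the eigenvalues up to $(K+\delta)s$ contribute $O(N^{2\beta+1/10})$. Each other eigenvalue $\lambda$ contributes at most $C\lambda_1^2\lambda^{-4}\le C\lambda_1^{1/2}\lambda^{-5/2}$. By Lemma \ref{inv} the total is $o(N)$.

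Equation (\ref{iso}) now gives $|He-J^{-1}e|^2=o(N)$, and also $e\cdot v=O(1)$. Put $g=e\T He/N$ and $w^\circ=He/g$. Then $g\to m(0)$ and $|w^\circ-w^0|^2=o(N)$.

Write a feasible portfolio as $w=\theta v+w^\perp$ with $w^\perp\perp v$. Put $c=1-\theta\,e\cdot v/N$, which is $1+O(N^{-1/2})$ uniformly. Then
\[
w\T Jw=\lambda_1N\tau+c^2N/g+(w^\perp-cw^\circ)\T(J-\lambda_1)(w^\perp-cw^\circ).
\]
Since $|w^\circ|^2/N\to\tau^*<\tau$, some feasible portfolio has $w^\perp=cw^\circ$. The last term is therefore $O(\sqrt N)$ at $w^*$. The gap in Lemma \ref{gap} gives $|w^\perp-cw^\circ|^2=O(N^{11/20})$. Hence $\theta^2/N\to\tau-\tau^*$, and $v=\pm e_j+o(1)$ completes the proof.
\end{proof}

\section{Summary and Future Work}

For i.i.d.\ symmetric returns with L\'evy tails, $\alpha>1$ and $\tau=o(N/\log N)$, the minimal investment risk splits into two parts. The budget is paid for by a convex problem that involves the whole market. The concentration is paid for on a sparse set of scenarios, at the rate $K_{1-f/2}\,s/2$. Without bans, and for fixed $\tau>\tau^*$, raising $\tau$ changes only one position to leading order. In such a market the value of $\sum_iw_i^2$ can say little about how most of the capital is invested.

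Several questions remain open. With bans, we have not found a closed form for the convex part. We have also shown only that a nearly optimal portfolio arises from the convex solution by adding one asset and $O(\log N)$ hedges. Whether the exact optimizer condenses on one asset in that case is not proved here.

Equation (\ref{const}) makes sense for all $\alpha>1-f/2$, which suggests that Theorem \ref{T1} extends to that range. It would also be useful to treat skewed returns, common factors and an expected return constraint.

\end{document}
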